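# A short proof of the second-order necessary condition for problems with $C^{1,1}$ data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Georgiev and Zlateva on second-order necessary conditions for minimization in a Banach space with separable dual. The data are $C^{1,1}$, the constraints are finite in number, and the equality constraints have surjective derivative. The multipliers come from Fermat's rule for one finite-dimensional penalty function. No Ljusternik theorem, separation or minimax theorem, or subdifferential calculus is used. We also give a brief proof of the companion sufficient condition for minimality on finite-dimensional subspaces.

## 0 Introduction.

This note concerns the paper of P. Georgiev and N. Zlateva [5]. They carried the generalized Hessian of J.-B. Hiriart-Urruty, J.-J. Strodiot and V.H. Nguyen [8] over to Banach spaces with separable duals. Their main result, [5, Theorem 2.4], is a second-order necessary condition for problems with equality and inequality constraints. We prove it as Theorem 2.2 below, with the same hypotheses and conclusion.

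The proof in [5] constructs feasible points that contradict minimality. A minimax lemma supplies a second-order correction to a critical ray, and the Ljusternik theorem restores the equality constraints. The estimates rely on a Taylor formula, a chain rule and semicontinuity properties of the second-order subdifferential. N.Q. Huy, B.T. Kien, G.M. Lee and N.V. Tuyen [9], building on Z. Páles and V. Zeidan [11], treat more general problems with a differently defined subdifferential. Their proof uses Clarke's calculus, a Ljusternik-type description of second-order tangent vectors, and Dubovitskii–Milyutin separation. Related conditions in terms of second-order directional derivatives appear in [6] and [7].

Our proof constructs the multipliers directly. Near each point of the critical ray we minimize the violation of the constraints plus a fixed quadratic term *centred at that point*. Fermat's rule gives an approximate multiplier. The quadratic term absorbs the Taylor error, so the corresponding Lagrangian is almost nonnegative at the point of the ray itself. One passage to the limit then gives the first- and second-order conditions together. Beyond elementary calculus and measure theory we use only the infinite-dimensional Rademacher theorem, on which the definition of the subdifferential already rests.

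Several ingredients are borrowed. Proving multiplier rules by penalization goes back to E.J. McShane [10], and the small shift of the objective is a device from F.H. Clarke [3]. For smooth data, second-order conditions have been derived from the second variation of a penalized problem; see A.V. Arutyunov [2]. Here the penalty is differentiated only once. The step that we have not seen elsewhere is the use of the moving centre to obtain inequality (2.3). Proposition 1.3 is the analogue of [9, Proposition 2.6], and its proof uses the Fubini argument familiar from [4, Theorem 2.5.1] and [5, Proposition 1.2].

## 1 Definitions and a basic property.

Throughout, $E$ is a real Banach space with separable dual $E^*$, so that $E$ is separable too, and $G\subset E$ is open. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm.

A function $f:G\to\mathbf R$ belongs to $C^{1,1}(G)$ if it is differentiable and $f':G\to E^*$ is locally Lipschitz. Let $G(f)$ be the set of points $z$ at which $f'$ is Gateaux differentiable. We regard the derivative $f''(z)$ as a bounded bilinear form on $E\times E$. The $w^*$-topology on such forms is that of pointwise convergence.

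**Definition 1.1** ([5]) *The second-order subdifferential $\partial^2f(x)$ is the $w^*$-closed convex hull of all $w^*$-limits of sequences $f''(z_n)$ with $z_n\in G(f)$, $z_n\to x$.*

We use Rademacher's theorem in the following form, which R.R. Phelps derived from work of N. Aronszajn.

**Theorem 1.2** ([12]) *A locally Lipschitz map from an open subset of a separable Banach space into a space with the Radon–Nikodym property, in particular into a separable dual space, is Gateaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.*

Recall that nondegenerate Gaussian measures exist on every separable Banach space. They give positive mass to nonempty open sets, and their translates are again nondegenerate Gaussian.

Let $\Phi:G\to\mathbf R^p$ have $C^{1,1}$ components. If $\Phi'$ is $l$-Lipschitz on a ball $B\subset G$, integration along a segment gives

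$$|\Phi(y)-\Phi(z)-\Phi'(z)(y-z)|\le \frac l2\|y-z\|^2,\qquad y,z\in B. \tag{1.1}$$

In particular, for fixed $x\in G$ and $h\in E$ the quotients

$$\Delta_t\Phi(x;h):=\frac{2}{t^2}\big(\Phi(x+th)-\Phi(x)-t\Phi'(x)h\big)$$

stay bounded as $t\downarrow0$. The next proposition is all that we need to know about $\partial^2 f$.

**Proposition 1.3** *Let $f\in C^{1,1}(G)$, $x\in G$ and $h\in E$. If $t_n\downarrow0$ and $\Delta_{t_n}f(x;h)\to q$, then $q=L[h,h]$ for some $L\in\partial^2f(x)$.*

**Proof.** Let $N$ be the exceptional set of Theorem 1.2 for $f'$, and let $\gamma$ be a nondegenerate Gaussian measure on $E$. Then $\gamma(N-sh)=0$ for every $s\in\mathbf R$. By Fubini's theorem the set

$$Y=\{y\in E:\ y+sh\notin N\ \text{ for almost every } s\in\mathbf R\}$$

has full $\gamma$-measure, so it is dense. Each function $\Delta_{t_n}f(\cdot\,;h)$ is continuous at $x$. We can therefore choose $y_n\in Y$ with $y_n\to x$ and $q_n:=\Delta_{t_n}f(y_n;h)\to q$.

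For large $n$ the segment $[y_n,y_n+t_nh]$ lies in a fixed open ball on which $f'$ is $l$-Lipschitz. On $[0,t_n]$ the function $s\mapsto f'(y_n+sh)[h]$ is then Lipschitz, with derivative $f''(y_n+sh)[h,h]$ almost everywhere. Hence

$$q_n=\int_0^{t_n}\frac{2(t_n-s)}{t_n^2}\,f''(y_n+sh)[h,h]\,ds .$$

The weight is nonnegative and has integral $1$, so the segment contains points $z_n^-,z_n^+\in G(f)$ with

$$f''(z_n^-)[h,h]\le q_n\le f''(z_n^+)[h,h].$$

We have $z_n^\pm\to x$ and $\|f''(z_n^\pm)\|\le l$. Since $E$ is separable, a diagonal subsequence of $f''(z_n^\pm)$ converges pointwise to a form $L^\pm\in\partial^2f(x)$. Thus $L^-[h,h]\le q\le L^+[h,h]$, and a convex combination of $L^-$ and $L^+$ is the required form. ∎

## 2 Necessary and sufficient conditions.

Let $f_0,\dots,f_m,g_1,\dots,g_k\in C^{1,1}(G)$ and $F=(g_1,\dots,g_k)$. The problem is

$$\mathrm{P}(E)\qquad f_0(x)\to\min,\qquad x\in G,\quad f_i(x)\le0\ \ (1\le i\le m),\quad F(x)=0 .$$

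Fix a feasible point $x_0$. After subtracting a constant from $f_0$, we assume $f_0(x_0)=0$. Put $p=m+1+k$ and

$$\Phi=(f_0,\dots,f_m,g_1,\dots,g_k),\qquad C=(-\infty,0]^{m+1}\times\{0\}^k,\qquad W=[0,\infty)^{m+1}\times\mathbf R^k .$$

Then $\Phi(x_0)\in C$, and

$$\langle w,c\rangle\le0\qquad\text{for all } w\in W,\ c\in C. \tag{2.1}$$

The critical cone is $K(x_0)=\{h\in E:\Phi'(x_0)h\in C\}$.

We call $w=(\lambda,\mu)\in W\setminus\{0\}$ a *multiplier* if it is orthogonal to $\operatorname{Im}\Phi'(x_0)$ and to $\Phi(x_0)$. Since every term $\lambda_if_i(x_0)$ is nonpositive, this means

$$\sum_{i=0}^m\lambda_if_i'(x_0)+\sum_{j=1}^k\mu_jg_j'(x_0)=0,\qquad \lambda_if_i(x_0)=0\quad(1\le i\le m).$$

As in [5], $\Lambda(x_0)$ is the set of multipliers with $\sum_{i=0}^m\lambda_i=1$. If $\operatorname{Im}F'(x_0)=\mathbf R^k$, the functionals $g_j'(x_0)$ are linearly independent, so the first equation determines $\mu$ as a linear function of $\lambda$. In that case $\Lambda(x_0)$ is compact, and every multiplier has $\lambda\ne0$ and hence a positive multiple in $\Lambda(x_0)$.

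For $v\in\mathbf R^p$, let $v^+\in W$ be obtained by replacing the first $m+1$ coordinates of $v$ by their positive parts. Put $d(v)=|v^+|$. Then $d$ vanishes exactly on $C$, and $\langle v^+,v\rangle=d(v)^2$. The function $d^2$ is $C^1$ with gradient $2v^+$, so outside $C$ the function $d$ is differentiable with gradient $v^+/|v^+|$.

**Lemma 2.1** *Let $x_0$ be a local minimum of $\mathrm P(E)$, let $x_n\to x_0$ in $G$, and let $0<\epsilon_n\to0$. Then, along a subsequence, there are vectors $w_n\in W$ that converge to a multiplier and satisfy*

$$\langle w_n,\Phi(x_n)\rangle\ge-\epsilon_n .$$

**Proof.** Choose $r,l>0$ so that the closed ball $B$ with centre $x_0$ and radius $2r$ lies in $G$, the map $\Phi'$ is $l$-Lipschitz on $B$, and $f_0\ge0$ at all feasible points of $B$. We may assume $\|x_n-x_0\|\le r$. Since $\operatorname{Im}\Phi'(x_0)$ has dimension at most $p$, there is a linear map $T:\mathbf R^p\to E$ with

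$$\operatorname{Im}\big(\Phi'(x_0)T\big)=\operatorname{Im}\Phi'(x_0),\qquad\|T\|\le1 .$$

Put $e=(1,0,\dots,0)\in\mathbf R^p$. Let $u_n$ minimize the continuous function

$$P_n(u)=d\big(\Phi(x_n+Tu)+\epsilon_ne\big)+\frac l2|u|^2$$

on the compact ball $|u|\le r$. Since $\frac l2|u_n|^2\le P_n(0)\to d(\Phi(x_0))=0$, we have $u_n\to0$ and $z_n:=x_n+Tu_n\to x_0$.

The vector $v_n=\Phi(z_n)+\epsilon_ne$ is not in $C$, for otherwise $z_n\in B$ would be feasible with $f_0(z_n)\le-\epsilon_n<0$. So $w_n=v_n^+/|v_n^+|$ is a unit vector in $W$, and

$$\langle w_n,\Phi(z_n)\rangle=d(v_n)-\epsilon_n\langle w_n,e\rangle\ge-\epsilon_n .$$

For large $n$ we have $|u_n|<r$, and Fermat's rule $P_n'(u_n)=0$ reads

$$\langle w_n,\Phi'(z_n)Tu\rangle=-l\langle u_n,u\rangle\qquad\text{for all }u\in\mathbf R^p. \tag{2.2}$$

Apply (1.1) with $y=x_n$, $z=z_n$, and then (2.2) with $u=u_n$:

$$\begin{aligned}\langle w_n,\Phi(x_n)\rangle&\ge\langle w_n,\Phi(z_n)\rangle-\langle w_n,\Phi'(z_n)Tu_n\rangle-\frac l2|u_n|^2\\&\ge-\epsilon_n+l|u_n|^2-\frac l2|u_n|^2\ \ge\ -\epsilon_n .\end{aligned} \tag{2.3}$$

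A subsequence of $w_n$ converges to a unit vector $w\in W$. In the limit, (2.2) shows that $w$ is orthogonal to $\operatorname{Im}(\Phi'(x_0)T)=\operatorname{Im}\Phi'(x_0)$. Likewise (2.3) gives $\langle w,\Phi(x_0)\rangle\ge0$, and equality holds by (2.1). So $w$ is a multiplier. ∎

The necessary condition follows by taking the points $x_n$ on a critical ray.

**Theorem 2.2** ([5, Theorem 2.4]) *Let $x_0$ be a local minimum of $\mathrm P(E)$ with $\operatorname{Im}F'(x_0)=\mathbf R^k$. Then $\Lambda(x_0)$ is nonempty and compact, and for each $h\in K(x_0)$ there are forms $L_i\in\partial^2f_i(x_0)$, $0\le i\le m$, and $M_j\in\partial^2g_j(x_0)$, $1\le j\le k$, with*

$$\max_{(\lambda,\mu)\in\Lambda(x_0)}\Big(\sum_{i=0}^m\lambda_iL_i[h,h]+\sum_{j=1}^k\mu_jM_j[h,h]\Big)\ge0 .$$

**Proof.** Let $h\in K(x_0)$. By (1.1) we can choose $t_n\downarrow0$ so that $\Delta_{t_n}\Phi(x_0;h)$ converges to some $q\in\mathbf R^p$. Proposition 1.3, applied to each coordinate, gives

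$$q=\big(L_0[h,h],\dots,L_m[h,h],M_1[h,h],\dots,M_k[h,h]\big) \tag{2.4}$$

with $L_i\in\partial^2f_i(x_0)$ and $M_j\in\partial^2g_j(x_0)$.

Take $w_n\to w$ from Lemma 2.1 with $x_n=x_0+t_nh$ and $\epsilon_n=t_n^3$. Since $\Phi(x_0)+t_n\Phi'(x_0)h\in C$, inequality (2.1) gives

$$\langle w_n,\Delta_{t_n}\Phi(x_0;h)\rangle\ge\frac2{t_n^2}\langle w_n,\Phi(x_n)\rangle\ge-2t_n .$$

Hence $\langle w,q\rangle\ge0$. As noted above, surjectivity of $F'(x_0)$ implies that $\Lambda(x_0)$ is compact and contains a positive multiple of $w$. This proves the inequality. Since $0\in K(x_0)$, it also proves that $\Lambda(x_0)\neq\emptyset$. ∎

**Remark 2.3** The proof needs only that $\Phi(x_0)+t\Phi'(x_0)h\in C$ for small $t>0$. So the requirement $f_i'(x_0)[h]\le0$ can be dropped for the constraints with $f_i(x_0)<0$. We may also apply Proposition 1.3 to the Lagrangian $\mathcal L=\langle w,\Phi(\cdot)\rangle$ itself. This gives a single form $L\in\partial^2\mathcal L(x_0)$ with $L[h,h]=\langle w,q\rangle\ge0$.

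Proposition 1.3 also yields the sufficient condition [5, Theorem 2.5], whose hypotheses imply those below. The argument is the usual one with normalized directions; compare [1, Theorem 4.1]. For a subspace $X\subset E$, let $\mathrm P(X)$ denote the problem restricted to $X$.

**Theorem 2.4** *Let $\Phi(x_0)=0$. Suppose that for every $h\in K(x_0)\setminus\{0\}$ and all $L_i\in\partial^2f_i(x_0)$, $M_j\in\partial^2g_j(x_0)$ there is $(\lambda,\mu)\in\Lambda(x_0)$ with*

$$\sum_{i=0}^m\lambda_iL_i[h,h]+\sum_{j=1}^k\mu_jM_j[h,h]>0 .$$

*Then $x_0$ is a strict local minimum of $\mathrm P(X)$ whenever $X$ is a finite-dimensional subspace containing $x_0$.*

*Suppose also that $G$ and the $f_i$ are convex and the $g_j$ are affine. Then $x_0$ is the only solution of $\mathrm P(E)$. Moreover, each such $\mathrm P(X)$ is Tykhonov well-posed: all its minimizing sequences converge to $x_0$.*

**Proof.** If the first assertion fails, there are $t_n\downarrow0$ and unit vectors $h_n\in X$ with $\Phi(x_0+t_nh_n)\in C$. Along a subsequence, $h_n\to h$ with $\|h\|=1$, and $\Delta_{t_n}\Phi(x_0;h)\to q$. Since $C$ is a closed cone,

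$$\Phi'(x_0)h=\lim_{n\to\infty} t_n^{-1}\Phi(x_0+t_nh_n)\in C,$$

so $h\in K(x_0)$. By Proposition 1.3, $q$ has the form (2.4). The hypothesis therefore gives $w\in\Lambda(x_0)$ with $\langle w,q\rangle>0$.

The function $\mathcal L=\langle w,\Phi(\cdot)\rangle$ satisfies $\mathcal L(x_0)=0$ and $\mathcal L'(x_0)=0$. Thus $\|\mathcal L'\|=O(t_n)$ on the ball of radius $t_n$ about $x_0$. The mean value inequality and (2.1) give

$$\frac{t_n^2}{2}\langle w,\Delta_{t_n}\Phi(x_0;h)\rangle=\mathcal L(x_0+t_nh)\le\mathcal L(x_0+t_nh_n)+O\big(t_n^2\|h-h_n\|\big)\le o(t_n^2).$$

So $\langle w,q\rangle\le0$, a contradiction.

In the convex case, suppose that $x\ne x_0$ is feasible and $f_0(x)\le0$. Then every point of $[x_0,x]$ is feasible with $f_0\le0$, contrary to strict local minimality in the span of $x_0$ and $x$. Hence $x_0$ is the only solution of $\mathrm P(E)$.

Finally, fix $X$ and a small $\delta>0$. The feasible points of $X$ at distance $\delta$ from $x_0$ form a compact set, on which $f_0\ge c$ for some $c>0$. By convexity, $f_0\ge c$ at all feasible points of $X$ at distance at least $\delta$ from $x_0$. Every minimizing sequence of $\mathrm P(X)$ therefore converges to $x_0$. ∎
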